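# Absence of a hard phase for the horseshoe posterior in compressed sensing with a small fraction of random measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian linear regression with $N$ coefficients drawn from a known self-decomposable prior whose tails are no lighter than exponential. This class contains the horseshoe prior for every global shrinkage parameter $\tau$. For every design with singular values in a fixed positive interval, we show that each posterior mean is close to a sum of functions of boundedly many coordinates of the least-squares estimate. It can therefore be computed to any fixed accuracy in polynomial time. We then turn to underdetermined problems, under mild entropy and moment conditions that allow infinite variance. Given an arbitrary design, noisy or noiseless, and $\delta N$ additional Gaussian measurements for any $\delta>0$, a polynomial-time estimator has truncated mean squared error at most the Bayes risk of the original design plus $\varepsilon$. In particular, correlated Gaussian designs with a known, well-conditioned covariance have no hard phase at any sampling ratio. Without additional measurements, the Bayes prediction risk of every design with bounded signal-to-noise ratio is approached in time $e^{\delta N}$. The proof continues a noise operator analytically in the scale of the signal.

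## I. Introduction

Sparse signals are commonly modeled in one of two ways. A spike-and-slab prior sets most coefficients exactly to zero. A global-local shrinkage prior, such as the horseshoe [1], draws each coefficient from a normal distribution whose scale is the product of a global parameter and a heavy-tailed local one. Priors of the second kind are often preferred on computational grounds, although their posteriors are not log-concave either.

Statistical mechanics gives a precise meaning to computational difficulty in this problem. For Gauss–Bernoulli signals and i.i.d. Gaussian designs, there is an interval of sampling ratios in which the posterior mean is accurate but approximate message passing (AMP) is not [2–4]. This is the hard phase, and no first-order method improves on Bayes-optimal AMP there [5]. Nagano and Hukushima [6] analyzed the horseshoe maximum a posteriori estimator for such signals. They found a hard phase at small $\tau$, observed that damping shifts its boundary, and noted that the comparison between methods should depend on how the signal is generated. Their work raises the question of whether the difficulty belongs to the horseshoe model itself or to the signals on which it was tested.

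The existing guarantees do not answer this question. Convex penalties match Bayes-optimal AMP under a log-concavity condition on the smoothed prior [7], which the horseshoe violates. Horseshoe samplers are known to be geometrically ergodic, but this gives no polynomial bound in the dimension [8]. Provably efficient samplers for non-log-concave product priors require a random design with a large enough sampling ratio [9], a very sparse signal [10], or a high-temperature spectral condition [11].

In this paper, we show that the horseshoe model has no hard phase, in a sense that applies to designs for which no state evolution is available. For any design, an arbitrarily small fraction of additional Gaussian measurements allows a polynomial-time algorithm to do as well as the optimal estimator did without them. The property responsible is self-decomposability: a shrunken copy of the signal can be restored to the original law by adding independent noise.

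Several ingredients have precedents. Shrinkage priors were related to Lévy processes in Ref. [12], and self-decomposability appears in the comparison of location experiments [13]. Obtaining algorithms from analytic continuation is the idea of Barvinok's method [14]. Dimension-free polynomial approximation has been studied for log-concave measures and under moment conditions [15–17], and the notion of coordinate degree is taken from Ref. [18].

Section II defines the model and states the results. Section III proves the approximation theorem for well-conditioned designs. Section IV treats underdetermined designs, and Sec. V gives a summary and discussion. The one-dimensional construction behind Sec. III is carried out in Appendices A and B, and the assumptions are verified for standard priors in Appendix C.

## II. Problem settings and formulation

### A. Regression with a self-decomposable prior

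The signal $\boldsymbol w\in\mathbb R^N$ has i.i.d. entries with a known law $\mu$. We observe

$$
\boldsymbol y=X\boldsymbol w+\sigma\boldsymbol\xi ,\qquad X\in\mathbb R^{M\times N},\quad \boldsymbol\xi\sim\mathcal N(0,I_M).
$$

The Bayes risk is $\operatorname{mmse}(X)=\inf_f\mathbb E\|f(\boldsymbol y)-\boldsymbol w\|^2$. We write $\gamma_v$ for the density of $\mathcal N(0,v)$, and use the following assumptions.

- **(A1)** $\mu$ is self-decomposable. That is, for each $c\in(0,1)$ there is a variable $W$, independent of $w\sim\mu$, such that $cw+W\sim\mu$.
- **(A2)** For each $v>0$, the function $\log(\mu*\gamma_v)$ is Lipschitz.
- **(A3)** $\mu$ has finite differential entropy and a finite absolute moment of some positive order.

The horseshoe prior is the law of $\tau\lambda g$, where $\lambda$ is half-Cauchy and $g$ is an independent standard normal variable. It satisfies all three assumptions for every $\tau>0$. So do the horseshoe+, Student, Laplace, normal-gamma and Dirichlet–Laplace priors (Appendix C).

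Algorithms are randomized and use real arithmetic. They may draw samples from $\mu$ and from the normal law, and may evaluate finitely many fixed bounded functions of one variable. These functions, and the exponent of the running time, depend only on the constants fixed in each theorem.

### B. Effect of the global shrinkage parameter

**Lemma 1.** Assume (A1), and let $\boldsymbol\xi$ be any square-integrable noise independent of $\boldsymbol w$. The minimal mean squared error for estimating $\boldsymbol\xi$ from $X\boldsymbol w+\sigma\boldsymbol\xi$ is nonincreasing in $\sigma>0$.

*Proof.* Given $\boldsymbol y=X\boldsymbol w+\sigma\boldsymbol\xi$, draw $\boldsymbol W$ with i.i.d. entries as in (A1). Then

$$
c\boldsymbol y+X\boldsymbol W=X(c\boldsymbol w+\boldsymbol W)+c\sigma\boldsymbol\xi
$$

is an observation at noise level $c\sigma$ with the same $\boldsymbol\xi$. ∎

Let $R$ be the Bayes risk for predicting $X\boldsymbol w$ under Gaussian noise. Lemma 1 says that $R/\sigma^2$ is nonincreasing in $\sigma$. By scaling, $R$ is nondecreasing in $\tau$ and $R/\tau^2$ is nonincreasing in $\tau$. Thus, for every design, changing $\tau$ cannot produce a jump in the prediction risk.

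For an i.i.d. Gaussian design with $\alpha=M/N$, the Bayes-optimal state evolution has the fixed-point equation $\alpha=\sigma^2/s+\mathsf m(s)/s$. Here $\mathsf m(s)$ is the scalar Bayes risk at noise variance $s$. By Lemma 1, the right-hand side is strictly decreasing when $\sigma>0$, so no spurious fixed point exists. For a general design there is no such equation, and continuity of the risk does not by itself provide an algorithm.

### C. Main results

If $X$ has full column rank, the least-squares estimate is sufficient and has the form

$$
\boldsymbol Y=\boldsymbol w+\Sigma^{1/2}\boldsymbol Z,\qquad \boldsymbol Z\sim\mathcal N(0,I_N),
\tag{1}
$$

with $\Sigma=\sigma^2(X^\top X)^{-1}$. A function has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ coordinates.

**Theorem 1.** Assume (A1) and (A2). Fix $0<s_-<s_+<\infty$ and $\varepsilon>0$, and let $\varphi$ be a bounded measurable function or the identity. There is a $D$ such that the following hold for every $N$ and every $\Sigma$ with $s_-I\preceq\Sigma\preceq s_+I$.

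(a) For every unit vector $\boldsymbol a$, there is a function $P$ of coordinate degree at most $D$ with

$$
\mathbb E\Big(\sum_i a_i\,\mathbb E[\varphi(w_i)\mid\boldsymbol Y]-P(\boldsymbol Y)\Big)^2\le\varepsilon .
$$

(b) A polynomial-time algorithm computes $\hat\varphi_1,\dots,\hat\varphi_N$ with $\mathbb E(\hat\varphi_i-\mathbb E[\varphi(w_i)\mid\boldsymbol Y])^2\le\varepsilon$ for every $i$.

The ratio $s_+/s_-$ may be arbitrarily large, so this is not a high-temperature statement. This freedom allows us to pass to compressed sensing.

**Theorem 2.** Assume (A1)–(A3). Fix $\sigma\ge0$ and $\delta,\varepsilon,\kappa,\Lambda>0$. Let $X$ be any matrix with $N$ columns. Let $X'$ have $\lceil\delta N\rceil$ independent rows with law $\mathcal N(0,\Omega/N)$, where $\Omega$ is known and $\kappa I\preceq\Omega\preceq\kappa^{-1}I$. Suppose that $X'$ and the observation $X'\boldsymbol w+\sigma\boldsymbol\xi'$, with fresh standard normal noise, are available in addition to $X$ and $\boldsymbol y$. A polynomial-time algorithm then returns $\hat{\boldsymbol w}$ with

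$$
\mathbb E\min\Big\{\frac{\|\hat{\boldsymbol w}-\boldsymbol w\|^2}{N},\,\Lambda\Big\}\le\frac{\operatorname{mmse}(X)}{N}+\varepsilon
$$

for all $N\ge N_0$, where $N_0$ does not depend on $X$ or $\Omega$.

No condition is imposed on the rank, norm or coherence of $X$. The truncation level $\Lambda$ is arbitrary, and only limits the cost of an event of small probability.

Suppose in particular that all rows have law $\mathcal N(0,\Omega/N)$. Then, for every $\alpha>0$, the error attainable with $\alpha N$ measurements and unlimited computation is attained up to $\varepsilon$ in polynomial time with $(\alpha+\delta)N$ measurements. In this sense the hard phase has zero width. For Gauss–Bernoulli signals, the corresponding width for first-order methods is positive [2, 5].

**Theorem 3.** Assume (A1)–(A3), let $\sigma=1$, and fix $L,\delta,\varepsilon>0$. For all large $N$ and every $X$ with $\|X\|_{\rm op}\le L$, an algorithm that uses only $X$ and $\boldsymbol y$, and runs in time $e^{\delta N}\operatorname{poly}(M,N)$, returns $\hat{\boldsymbol\theta}$ with

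$$
\mathbb E\|\hat{\boldsymbol\theta}-X\boldsymbol w\|^2\le\inf_f\mathbb E\|f(\boldsymbol y)-X\boldsymbol w\|^2+\varepsilon N .
$$

## III. Analytic continuation in the scale of the signal

### A. Product representation

Rescale so that $s_+=1$, and set

$$
v=s_-/2,\qquad \Sigma'=\Sigma-vI,\qquad B=(\Sigma'^{-1}-I)^{1/2}.
$$

Let $\boldsymbol\zeta,\boldsymbol n,\boldsymbol g$ be independent standard normal vectors, and put $\boldsymbol x=\boldsymbol w+\sqrt v\,\boldsymbol\zeta$. Model (1) is realized by $\boldsymbol Y=\boldsymbol x+\Sigma'(\boldsymbol n+B\boldsymbol g)$. Define

$$
\boldsymbol\Gamma=\boldsymbol g-B\boldsymbol n,\qquad
\boldsymbol U=\boldsymbol x+\boldsymbol n=\boldsymbol Y-\Sigma'B\boldsymbol\Gamma .
\tag{2}
$$

The vectors $\boldsymbol g-B\boldsymbol n$ and $\boldsymbol n+B\boldsymbol g$ are uncorrelated. Hence $\boldsymbol\Gamma\sim\mathcal N(0,\Sigma'^{-1})$ is independent of $(\boldsymbol w,\boldsymbol Y)$. An algorithm can therefore generate $(\boldsymbol U,\boldsymbol\Gamma)$ from $\boldsymbol Y$, and this pair gives the same posterior as $\boldsymbol Y$. We call functions of $(\boldsymbol U,\boldsymbol\Gamma)$ *observable*.

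The pairs $(U_i,n_i)$ are i.i.d. with density $\rho(u,n)=\nu(u-n)\gamma_1(n)$, where $\nu=\mu*\gamma_v$. Let $p=\nu*\gamma_1$ be the density of $U_i$. We use the complex Hilbert spaces $\mathfrak h=L^2(\rho)$ and $H=L^2(p)$, and the functions

$$
e_h(n)=e^{hn-h^2/2}.
$$

The Mehler operator $M_z$ multiplies the Hermite polynomial of degree $m$ by $z^m$. It is a contraction on $L^2(\gamma_1)$ for complex $|z|\le1$, and it satisfies $M_ze_h=e_{zh}$.

### B. A holomorphic family at one site

Self-decomposability provides a Markov operator that multiplies $(U_i,n_i)$ by a real factor $t<1$ and restores their law by adding noise. For heavy-tailed priors, the dilation of large values of $U_i$ obstructs its continuation to complex $t$. The following proposition replaces it by an operator that can be continued.

**Proposition 1.** Assume (A1) and (A2), and let $\psi\in\mathfrak h$ and $\eta>0$. There exist $c\in(0,1)$, a convex open neighborhood $\mathcal U$ of $[0,c]$ in the unit disc, a holomorphic family $(T_z)_{z\in\mathcal U}$ of operators on $\mathfrak h$, and finite sets $\mathcal A_1\subset\mathcal A_2\subset\cdots$ of bounded real functions, with the following properties.

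1. $\|T_z\|\le1$ and $T_z1=T_z^*1=1$.
2. For $q\in H$ and real $h$, $T_z(q\,e_h)=(C_z(h)q)\,e_{zh}$, where $C_z(h)$ is bounded on $H$ and holomorphic in $z$.
3. The function $C_0(h)q$ is constant. For $m\ge1$, the $m$th Taylor coefficient of $C_z(h)q$ at $z=0$ lies in the span of $\mathcal A_m$.
4. $\|T_c\psi-\psi\|\le\eta$.

The proof is given in Appendix B. None of these objects depends on $N$ or $B$.

### C. Proof of Theorem 1

For bounded $\varphi$, let $\psi(U_i,n_i)=\mathbb E[\varphi(w_i)\mid x_i]-\mathbb E\varphi(w_i)$. For the identity, let $\psi(U_i,n_i)=\mathbb E[w_i\mid x_i]-U_i$. In both cases $\psi\in\mathfrak h$ has mean zero. Put

$$
\Psi=\sum_i a_i\psi(U_i,n_i),\qquad f=\mathbb E[\Psi\mid\boldsymbol U,\boldsymbol\Gamma].
$$

The posterior expectation in Theorem 1(a) equals $f$ plus a constant, or $f+\boldsymbol a\cdot\boldsymbol U$. Also $\|f\|\le\|\Psi\|=\|\psi\|$.

On functions of $(\boldsymbol U,\boldsymbol n,\boldsymbol g)$, consider

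$$
\mathbf T_z=T_z^{\otimes N}\otimes M_z^{\otimes N},
$$

where the Mehler operators act on $\boldsymbol g$. This is a holomorphic family of contractions. Let $\mathcal V_m$ be the span of the functions

$$
\boldsymbol\Gamma^{\boldsymbol\beta}\prod_{i\in S}q_i(U_i),\qquad q_i\in\mathcal A_m,\quad |S|+|\boldsymbol\beta|\le m,
$$

where $\boldsymbol\Gamma^{\boldsymbol\beta}$ is a monomial.

*Step 1: $\mathbf T_z$ preserves observables.* For $\boldsymbol k\in\mathbb R^N$, put $\boldsymbol h=-B\boldsymbol k$ and $K=\|\boldsymbol k\|^2+\|\boldsymbol h\|^2$. For bounded $q_i$, property 2 gives

$$
\mathbf T_z\Big[e^{\boldsymbol k\cdot\boldsymbol\Gamma-K/2}\prod_iq_i(U_i)\Big]
=e^{z\boldsymbol k\cdot\boldsymbol\Gamma-z^2K/2}\prod_i(C_z(h_i)q_i)(U_i).
$$

The right-hand side is observable. By property 3, its $m$th Taylor coefficient at $z=0$ lies in $\mathcal V_m$. The functions in brackets span a dense subspace of the observables, and $\mathcal V_m$ is finite-dimensional. Both conclusions therefore hold for $\mathbf T_zf$.

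*Step 2: $\mathbf T_cf$ is close to $f$.* Since $\mathbf T_c$ is a contraction and $f-\mathbf T_cf$ is observable,

$$
\|f-\mathbf T_cf\|^2\le2\operatorname{Re}\langle f-\mathbf T_cf,f\rangle
=2\operatorname{Re}\langle f-\mathbf T_cf,\Psi\rangle
\le2\|f\|\,\|\Psi-\mathbf T_c^*\Psi\| .
$$

By property 1 and the independence of the sites,

$$
\|\Psi-\mathbf T_c^*\Psi\|^2=\|\psi-T_c^*\psi\|^2\le2\operatorname{Re}\langle\psi-T_c\psi,\psi\rangle\le2\eta\|\psi\|.
$$

Thus $\|f-\mathbf T_cf\|\to0$ as $\eta\to0$, uniformly in $N$, $B$ and $\boldsymbol a$.

*Step 3: $\mathbf T_cf$ is close to $\mathcal V_D$.* Let $\Phi$ map the unit disc conformally onto $\mathcal U$, with $\Phi(0)=0$ and $\Phi(r)=c$ for some $r\in(0,1)$. Expand $\mathbf T_{\Phi(s)}f=\sum_jF_js^j$. Step 1 gives $F_j\in\mathcal V_j$, and Cauchy's estimate gives $\|F_j\|\le\|\psi\|$. Hence

$$
\operatorname{dist}(\mathbf T_cf,\mathcal V_D)\le\frac{r^{D+1}}{1-r}\,\|\psi\| .
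$$

Choosing first $\eta$ and then $D$, we find a real element of $\mathcal V_D$ arbitrarily close to $f$.

Now average over $\boldsymbol\Gamma$ with $\boldsymbol Y$ fixed. By Eq. (2), each generator of $\mathcal V_D$ becomes a function of $(Y_i)_{i\in S}$, and $U_i$ becomes $Y_i$. Averaging does not increase the $L^2$ error, so (a) follows.

*Step 4: computation.* We use the following bound for least-squares regression on a linear space of dimension $d$ [19, Theorem 11.3]. Suppose that the response is bounded by $A$, that there are $n$ samples, and that the fitted function is truncated at $A$. Then its expected squared $L^2$ error is at most $CA^2d(1+\log n)/n$ plus eight times the best squared approximation error in the space.

Simulate independent copies of $(\boldsymbol w,\boldsymbol U,\boldsymbol\Gamma)$, and regress $\varphi(w_i)$ on $\mathcal V_D$, whose dimension is $O(N^D)$. For the identity, regress the Gaussian variable $w_i-U_i$, clipped at a large constant, and add $U_i$ to the fit. Polynomially many samples suffice, which proves (b). ∎

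## IV. Underdetermined designs

Consider an idealized experiment in which $\boldsymbol y$ is accompanied by a weak hint

$$
\boldsymbol u\sim\mathcal N(\boldsymbol w,bI),
\tag{3}
$$

where $b$ is a large constant. The pair $(\boldsymbol y,\boldsymbol u)$ is equivalent to model (1) with $\Sigma=(\sigma^{-2}X^\top X+b^{-1}I)^{-1}$. When $\sigma=0$, $\Sigma$ is $b$ times the projection onto $\ker X$. In both cases $0\preceq\Sigma\preceq bI$.

We first remove the need for a lower bound on $\Sigma$. We then show how the hint can be produced from random measurements or found by enumeration.

### A. Removing the lower bound on the noise

Let $\mathsf M(\Sigma)$ be the Bayes risk for estimating $\boldsymbol w$ in model (1).

**Lemma 2.** Assume (A1) and (A3). For fixed $b$, the quantity $[\mathsf M(\Sigma+vI)-\mathsf M(\Sigma)]/N$ tends to zero as $v\to0$, uniformly in $N$ and $0\preceq\Sigma\preceq bI$.

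*Proof.* Put $\boldsymbol x=\boldsymbol w+\sqrt v\boldsymbol\zeta$, $\boldsymbol Y_v=\boldsymbol x+\Sigma^{1/2}\boldsymbol Z$ and $\boldsymbol H_s=\sqrt s\,\boldsymbol x+\boldsymbol Z'$, with $\boldsymbol Z'$ an independent standard normal vector. Let $m(s)$ be the Bayes risk for $\boldsymbol x$ given $(\boldsymbol Y_v,\boldsymbol H_s)$. Let $m_\zeta(s)$ be the same risk when $\boldsymbol\zeta$ is also revealed, so that $m_\zeta(s)\le\mathsf M(\Sigma)$.

The I-MMSE identity [20] states that the derivative in $s$ of the mutual information carried by $\boldsymbol H_s$ is half the Bayes risk. Applying it with and without $\boldsymbol\zeta$ gives

$$
\frac12\int_0^s(m-m_\zeta)=I(\boldsymbol\zeta;\boldsymbol H_s\mid\boldsymbol Y_v)\le I(\boldsymbol\zeta;\boldsymbol x)=N\iota(v).
$$

Here $\iota(v)$ is the differential entropy of $\mu*\gamma_v$ minus that of $\mu$. It tends to zero by (A3), because entropy is upper semicontinuous under weak convergence with a bounded moment. Since $m$ is nonincreasing,

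$$
m(s)\le\mathsf M(\Sigma)+2N\iota(v)/s .
$$

The law of $x_i$ is self-decomposable, and $\Sigma(I+s\Sigma)^{-1}\succeq\Sigma/(1+sb)$. Lemma 1 therefore gives $m(0)\le(1+sb)\,m(s)$. Finally,

$$
\mathsf M(\Sigma)\le bN,\qquad
\sqrt{\mathsf M(\Sigma)}\le\sqrt{\mathsf M(\Sigma+vI)}\le\sqrt{m(0)}+\sqrt{vN}.
$$

Let $v\to0$ and then $s\to0$. ∎

In the idealized experiment, add $\mathcal N(0,vI)$ noise to $\boldsymbol Y$ and apply Theorem 1(b). A hint cannot increase the Bayes risk. For every fixed $b$, we thus obtain a polynomial-time estimator with

$$
\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w\|^2\le\operatorname{mmse}(X)+\varepsilon N/2 .
\tag{4}
$$

### B. Proof of Theorem 2

Take two disjoint blocks $X_1,X_2$ of $X'$, each with $m=\lfloor\delta N/2\rfloor$ rows, and let $\boldsymbol y_1,\boldsymbol y_2$ be their observations. The constants $C$ below do not depend on $b$, $N$ or $X$.

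*A crude estimate.* Let $\boldsymbol w^0$ minimize $\|\cdot\|_1$ subject to $\|\boldsymbol y_1-X_1\boldsymbol w^0\|\le2\sigma\sqrt m$, and put $\boldsymbol d=\boldsymbol w-\boldsymbol w^0$. We recall the argument of Ref. [21].

Let $K$ be a small constant multiple of $N$. By Gaussian concentration and a union bound, there are constants $0<a<a'$ such that, with probability tending to one, $a\|\boldsymbol q\|\le\|X_1\boldsymbol q\|\le a'\|\boldsymbol q\|$ for all $K$-sparse $\boldsymbol q$. Splitting $\boldsymbol d$ into blocks of $K$ entries of decreasing magnitude gives

$$
\|\boldsymbol d\|\le a^{-1}\|X_1\boldsymbol d\|+(1+a'/a)\|\boldsymbol d\|_1/\sqrt K .
$$

With probability tending to one, $\boldsymbol w$ is feasible. Then $\|X_1\boldsymbol d\|\le4\sigma\sqrt m$ and $\|\boldsymbol d\|_1\le2\sqrt k\|\boldsymbol d\|+2\|\boldsymbol w-\boldsymbol w_{(k)}\|_1$, where $\boldsymbol w_{(k)}$ keeps the $k$ largest entries.

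Take $k$ to be a small constant multiple of $K$. The $k$th largest magnitude in $\boldsymbol w$ is bounded by a constant with probability tending to one. It follows that

$$
\|\boldsymbol d\|^2\le CN
\tag{5}
$$

with probability tending to one. An approximate solution of the convex program gives the same bound. The same argument, with (A3) bounding the moments of the order statistic, shows that $\operatorname{mmse}(X)=O(N)$ whenever $X$ itself satisfies these sparse singular-value bounds.

*Producing the hint.* Put $\boldsymbol r=\boldsymbol y_2-X_2\boldsymbol w^0$, and form the debiased estimate (cf. Ref. [22])

$$
\boldsymbol u=\boldsymbol w^0+\frac Nm\,\Omega^{-1}X_2^\top\boldsymbol r+\boldsymbol n',
\qquad
\boldsymbol n'\sim\mathcal N\Big(0,\;bI-\frac{N\|\boldsymbol r\|^2}{m^2}\,\Omega^{-1}\Big).
$$

For large $b$, Eq. (5) shows that this covariance is positive definite with probability tending to one. If it is not, the algorithm outputs zero.

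Condition on $\boldsymbol w$, $\boldsymbol y$ and $\boldsymbol w^0$. The entries of $\boldsymbol r$ are then i.i.d. $\mathcal N(0,s^2)$, with $s^2=\boldsymbol d^\top\Omega\boldsymbol d/N+\sigma^2$. If $s=0$, the hint already has the law (3). Otherwise, set $\chi=\|\boldsymbol r\|^2/(ms^2)$, so that $\mathbb E(\chi-1)^2=2/m$. Given also $\boldsymbol r$, row $j$ of $X_2$ is Gaussian with

$$
\text{mean }\ \frac{r_j\,\Omega\boldsymbol d}{Ns^2},
\qquad
\text{covariance }\ \frac\Omega N-\frac{\Omega\boldsymbol d\boldsymbol d^\top\Omega}{N^2s^2}.
$$

Consequently,

$$
\boldsymbol u\sim\mathcal N\big(\boldsymbol w+(\chi-1)\boldsymbol d,\; bI-\chi\,\boldsymbol d\boldsymbol d^\top/m\big).
$$

This law differs from (3) in one direction only. The total variation distance between them is at most

$$
C\Big(\frac{|\chi-1|\,\|\boldsymbol d\|}{\sqrt b}+\frac{\chi\|\boldsymbol d\|^2}{mb}\Big).
$$

By Eq. (5), the joint law of $(\boldsymbol w,\boldsymbol y,\boldsymbol u)$ is therefore within $C/\sqrt b+o(1)$ of the idealized experiment.

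Choose $b$ so that $\Lambda C/\sqrt b<\varepsilon/4$, and apply the estimator of Eq. (4). The truncated loss is bounded by $\Lambda$, so Theorem 2 follows. ∎

### C. Proof of Theorem 3

Projecting onto the column space of $X$, we may assume $M\le N$. Fix a small $\eta\in(0,1)$, draw a standard normal vector $\boldsymbol g$, and set

$$
\boldsymbol y_1=\boldsymbol y+\eta\boldsymbol g,\qquad \boldsymbol y_2=\boldsymbol y-\boldsymbol g/\eta .
$$

These observations have independent noises, with variances $1+\eta^2$ and $1+\eta^{-2}$; this is the splitting of Ref. [23]. By Lemma 1, the Bayes prediction risk from $\boldsymbol y_1$ exceeds that from $\boldsymbol y$ by at most $\eta^2N$.

Given $\boldsymbol y_1$ and a hint (3), Theorem 1(b) yields a predictor within $\eta N$ of the optimal risk. Project it onto the ball of radius $2\sqrt N$ around $\boldsymbol y_1$, and call the result $\boldsymbol\theta(\boldsymbol u)$. The ball contains $X\boldsymbol w$ with probability tending to one. Hence the projection, and any event of probability $o(1)$ below, changes the risk by $o(N)$.

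Let $I_b=I(w_1;u_1)>0$. We have $I_b\to0$ as $b\to\infty$. To see this, let $Q$ be a mixture of the normal and Cauchy densities with Cauchy weight $\lambda$, and let $n\sim\mathcal N(0,1)$. Then

$$
I_b\le\mathbb E\log\frac{\gamma_1(n)}{Q(n+w_1/\sqrt b)} .
$$

By (A3) and dominated convergence, the limit of this bound is at most $-\log(1-\lambda)$, and $\lambda>0$ is arbitrary.

Draw $J=\lceil e^{3NI_b}\rceil$ independent candidates $\boldsymbol u^j$ from the marginal law of $\boldsymbol u$. For the analysis, we use rejection sampling as in channel simulation [24]. Let $\ell(\boldsymbol w,\boldsymbol u)$ be the ratio of the conditional density of $\boldsymbol u$ to its marginal density, and accept candidate $j$ with probability

$$
\min\{1,\,e^{-2NI_b}\ell(\boldsymbol w,\boldsymbol u^j)\}.
$$

Under the joint law, $N^{-1}\log\ell\to I_b$ in probability. Thus some candidate is accepted with probability $1-o(1)$. The first accepted candidate $j_*$ has the law of a true hint, jointly with $\boldsymbol w$ and $\boldsymbol y_1$, up to $o(1)$ in total variation.

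The algorithm returns the predictor $\hat{\boldsymbol\theta}=\boldsymbol\theta(\boldsymbol u^j)$ closest to $\boldsymbol y_2$. The noise $\boldsymbol\xi_2$ in $\boldsymbol y_2$ is independent of all these predictors and of $j_*$, and

$$
\|\hat{\boldsymbol\theta}-X\boldsymbol w\|^2\le\|\boldsymbol\theta(\boldsymbol u^{j_*})-X\boldsymbol w\|^2
+2\max_j\,\boldsymbol\xi_2\cdot\big(\boldsymbol\theta(\boldsymbol u^j)-\boldsymbol\theta(\boldsymbol u^{j_*})\big).
$$

The last term has expectation at most $8\sqrt{2(1+\eta^{-2})N\log J}$. Choose first $\eta$ small, and then $b$ large enough that this term is below $\varepsilon N/2$ and $3I_b<\delta$. ∎

## V. Summary and discussion

We have shown that, when the signal follows the horseshoe prior, the gap between optimal and polynomial-time estimation can be closed by an arbitrarily small fraction of Gaussian measurements. This holds for every $\tau$, for every noise level including zero, and for every design. The hard phase found in Ref. [6] concerns a different estimator and Gauss–Bernoulli signals, so there is no conflict with that work. The atom at zero in that signal distribution rules out self-decomposability.

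The mechanism is visible in Proposition 1. The Taylor coefficients of the noise operator at zero have low degree. Self-decomposability keeps the operator contractive along the whole interval $[0,c]$, and contractivity is preserved by tensor products. The dimension and the design therefore never enter the continuation.

The results have three limitations. They concern data drawn from the prior used for inference. The exponent of the running time depends on the accuracy and is not estimated, so the algorithm is not offered as a practical one. Finally, for an arbitrary underdetermined design with no random rows, we have proved only the subexponential prediction bound of Theorem 3. We leave open whether polynomial time suffices for the horseshoe in that case.

## Appendix A: Operators defined by entire symbols

By (A2), $\log\nu$ and $\log p$ are $L$-Lipschitz for some $L$, and

$$
C^{-1}e^{-L|n|}\le\frac{\rho(u,n)}{p(u)\gamma_1(n)}\le Ce^{L|n|}.
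\tag{A.1}
$$

In particular, the functions $q\,e_h$, with $q\in H$ and $h$ real, belong to $\mathfrak h$. They span a dense subspace by uniqueness of the Laplace transform in $n$.

**Lemma 3.** Let $0<\beta<1-|z|^2$. Let $C(h)$ be an entire function, with values in the bounded operators on $H$, such that $\|C(h)\|\le Ke^{\beta|h|^2/2}$. Then there is a unique bounded operator $\operatorname{Op}_z(C)$ on $\mathfrak h$ with

$$
\operatorname{Op}_z(C)(q\,e_h)=(C(h)q)\,e_{zh}.
$$

Its norm is $O(K)$, locally uniformly in $(z,\beta)$. It is compact if every $C(h)$ is compact. It is holomorphic in $z$ if $C$ is holomorphic in $z$ and obeys the bound locally uniformly.

*Proof.* Write $C(h)=\sum_lC_lh^l/\sqrt{l!}$. Cauchy's estimate and Stirling's formula give $\|C_l\|\le2K(l+1)^{1/4}\beta^{l/2}$. Define

$$
\operatorname{Op}_z(C)=\sum_{l\ge0}C_l\otimes\frac{M_z\partial_n^l}{\sqrt{l!}} .
$$

This has the required action because $\partial_ne_h=he_h$. On $L^2(\gamma_1)$, the second factor is compact, and its squared norm is

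$$
\sup_m|z|^{2m}\binom{m+l}{l}\le(1-|z|^2)^{-l-1}.
$$

For $0<r<1$, Gaussian hypercontractivity [25] says that $M_r$ maps $L^{1+r^2}$ to $L^2$, and $L^2$ to $L^{1+r^{-2}}$, with norm one. By Hölder's inequality and Eq. (A.1), $M_r$ is therefore bounded from $\mathfrak h$ to $H\otimes L^2(\gamma_1)$, and also in the opposite direction. Moreover,

$$
M_z\partial_n^l=r^{-l}M_r\,(M_{z/r^2}\partial_n^l)\,M_r .
$$

Choose $r$ with $\beta<r^2(1-|z|^2/r^4)$. The series then converges in operator norm on $\mathfrak h$, locally uniformly in $z$, which gives all the assertions. ∎

For complex $h$, define the functional $\ell_h(q)=\int q(u)p(u-h)\,du$. A Gaussian shift shows that $\int q\,e_h\,\rho=\ell_h(q)$. Hence $\operatorname{Op}_z(C)$ preserves constants and expectations if

$$
C(0)1=1,\qquad \ell_{zh}\circ C(h)=\ell_h\quad\text{for all }h .
\tag{A.2}
$$

## Appendix B: Proof of Proposition 1

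We use two standard facts [26]. A self-decomposable law is infinitely divisible, and it remains self-decomposable when its Gaussian component is removed. The characteristic function of an infinitely divisible law without Gaussian component never vanishes and has modulus $\exp(-o(\omega^2))$.

Thus $p=\mu_0*\gamma_V$, where $V>1$ and $\mu_0$ is self-decomposable. Writing $\hat p(\omega)=\mathbb Ee^{i\omega U}$, we have, for every $\delta>0$,

$$
|\hat p(\omega)|^{-1}\le C_\delta\, e^{(V+\delta)\omega^2/2}.
\tag{B.1}
$$

For $t\in[0,1)$, let $W_t$ be independent of $w_0\sim\mu_0$, with $tw_0+W_t\sim\mu_0$. For independent standard normal variables $g,g'$, define

$$
P_tf(u,n)=\mathbb Ef\Big(tu+W_t+\sqrt{1-t^2}\,\big(g+\sqrt{V-1}\,g'\big),\ tn+\sqrt{1-t^2}\,g\Big).
$$

This Markov operator preserves $\rho$ and has a positive transition density. It is therefore a contraction on $\mathfrak h$, and $\|P_tf\|=\|f\|$ only for constant $f$. As $t\to1$, $W_t\to0$ in law, so $P_t\psi\to\psi$. Fix $c$ with $\|P_c\psi-\psi\|<\eta/2$.

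Throughout this appendix, $\delta>0$ is small, $t\in[0,c]$ and $|z-t|<\delta$. We write $h_2=\operatorname{Im}h$. The constants implicit in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $c$ and $V$. Prefactors $C$ may also depend on $\delta$ and $\mu$.

### 1. A holomorphic symbol and its defect

The representation $p=\mu_0*\gamma_V$ and the Lipschitz bound on $\log p$ give

$$
|p(u-h)|\le p(u)\,e^{h_2^2/(2V)+L|h|}.
\tag{B.2}
$$

Define a smoothing operator with complex variance by

$$
\mathcal G_z(h)q(u)=\int q(u+y)\,\gamma_{(V-\delta)(1-z^2)}\big(y-(1-z^2)h\big)\,dy .
$$

Translation by $y$ has norm at most $e^{L|y|/2}$ on $H$. For $\operatorname{Re}s>0$, the integral $\int|\gamma_s(y-a)|\,dy$ is a constant times $\exp[(\operatorname{Im}a)^2/(2\operatorname{Re}s)]$. Including the weight $e^{L|y|/2}$ adds only a term linear in $|a|$ to the exponent. Therefore

$$
\|\mathcal G_z(h)\|\le C\exp\Big[\frac{(1-t^2)h_2^2}{2V}+O(\delta)|h|^2\Big].
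\tag{B.3}
$$

Let $A$ be a bounded operator on $H$ with $A1=1$. The symbol $A\mathcal G_z(h)$ fails the second condition in Eq. (A.2) by the functional

$$
\Delta(h)=\ell_h-\ell_{zh}A\,\mathcal G_z(h).
$$

It satisfies $\Delta(h)1=0$. By Eqs. (B.2) and (B.3), there is a $K_0=K_0(c,V)$ such that

$$
\|\Delta\|_*:=\sup_h\|\Delta(h)\|\,e^{-h_2^2/(2V)-K_0\delta|h|^2}\le C(1+\|A\|).
$$

### 2. Exact correction of the defect

For fixed $z$ and $h$, define an entire function with values in the dual of $H$:

$$
F(s)=\Delta\big((1-z^2)h+zs\big)\,e^{-\sqrt\delta\,(s-zh)^2}.
$$

It satisfies $F(zh)=\Delta(h)$. With $\hat F(\omega)=\int_{\mathbb R}F(s)e^{-i\omega s}ds$, set

$$
(\mathcal R_z\Delta)(h)\,q\,(u)=\frac1{2\pi}\int e^{i\omega u}\,\frac{\hat F(\omega)q}{\hat p(\omega)}\,d\omega .
\tag{B.4}
$$

We now bound this operator. For small $\delta$ and real $x,y$,

$$
\|F(x+iy)\|\le\|\Delta\|_*\exp\Big[\frac{((1-t^2)h_2+ty)^2}{2V}+O(\sqrt\delta)(|h|^2+y^2)-\frac{\sqrt\delta}4x^2\Big].
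$$

Put $\theta=c^2+(1-c^2)/V$, so that $1/V\le\theta<1$. The Cauchy–Schwarz inequality gives

$$
((1-t^2)h_2+ty)^2\le\theta\big((1-t^2)Vh_2^2+y^2\big).
$$

Shift the contour defining $\hat F(\omega)$ to $y=-V\omega$, where $|e^{-i\omega s}|=e^{-V\omega^2}$. Together with Eq. (B.1), this yields

$$
\frac{\|\hat F(\omega)\|}{|\hat p(\omega)|}\le C\|\Delta\|_*\exp\Big[\frac{\theta(1-t^2)h_2^2}2-\frac{(1-\theta)V\omega^2}2+O(\sqrt\delta)(|h|^2+\omega^2)\Big].
$$

For small $\delta$, Eq. (B.4) is thus a norm-convergent integral of rank-one operators. It defines a compact operator, with

$$
\|(\mathcal R_z\Delta)(h)\|\le C\|\Delta\|_*\,e^{\beta|h|^2/2},\qquad\beta=\theta(1-t^2)+O(\sqrt\delta).
$$

Fix $\delta$ small enough that $\beta<1-|z|^2$ with a uniform margin. Since $\theta\ge1/V$, the bound (B.3) is of the same form.

We have $\ell_s(e^{i\omega\,\cdot})=e^{i\omega s}\hat p(\omega)$. Fourier inversion, which holds at complex points because $\hat F$ has Gaussian decay, gives

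$$
\ell_{zh}\circ(\mathcal R_z\Delta)(h)=F(zh)=\Delta(h).
$$

Also $(\mathcal R_z\Delta)(h)1=0$. The corrected symbol therefore satisfies Eq. (A.2), and we may define

$$
\mathcal T_z(A)=\operatorname{Op}_z\big(A\mathcal G_z+\mathcal R_z\Delta\big).
$$

This operator preserves constants and expectations. It is holomorphic in $z$, and it is affine and norm-continuous in $A$.

### 3. Strict contraction at each real point

Define

$$
A_tq(u)=\mathbb Eq\big(tu+W_t+\sqrt{\delta(1-t^2)}\,g\big).
$$

When $u\sim p$, the argument of $q$ has density $\mu_0*\gamma_s$ with $\delta\le s\le V$. This density is at most $\sqrt{V/\delta}\,p$, so $A_t$ is bounded on $H$.

A Gaussian shift shows that $P_t(q\,e_h)=(A_t\mathcal G_t(h)q)\,e_{th}$. Since $P_t$ preserves $\rho$, the defect of $A_t$ vanishes at $z=t$, and $\mathcal T_t(A_t)=P_t$. The operator $A_0$ has constant range, so $\mathcal T_t(A_0)$ is compact for every $t$.

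Let $\chi_R$ be multiplication by the indicator of $|u|\le R$, and put

$$
A_{t,R}=\chi_RA_t+(1-\chi_R)A_0 .
$$

This operator fixes $1$, and we claim that it is compact. Let $k_t$ be the density of $W_t+\sqrt{\delta(1-t^2)}\,g$. Restricting $p(y)=\mathbb E\gamma_V(y-W_t-tw_0)$ to bounded $w_0$ shows that $k_t\le Cp$. The squared Hilbert–Schmidt norm of $\chi_RA_t$ is therefore

$$
\int_{|u|\le R}\int\frac{k_t(u'-tu)^2}{p(u')}\,p(u)\,du'\,du\le C^2e^{2LR}.
$$

At $z=t$, the defect of $A_{t,R}$ is $\ell_{th}(1-\chi_R)(A_t-A_0)\mathcal G_t(h)$. By Eq. (B.2), its $*$-norm is at most $C\,\mathbb P(|U|>R)^{1/2}$. Also $\|(1-\chi_R)A_0\|\to0$. Lemma 3 now gives

$$
\|\mathcal T_t(A_{t,R})-\chi_RP_t\|\to0\qquad(R\to\infty).
\tag{B.5}
$$

Let $\mathfrak h_0$ be the subspace of functions with mean zero. There is a $d>0$ such that every unit vector $f\in\mathfrak h_0$ satisfies

$$
\|P_tf\|\le1-d\qquad\text{or}\qquad\|\mathcal T_t(A_0)f\|\le\tfrac12 .
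$$

Otherwise, there would be a sequence $f_j$ with $\|P_tf_j\|\to1$ and $\|\mathcal T_t(A_0)f_j\|>1/2$. Any weak limit would satisfy $P_t^*P_tf=f$, so it would be constant and hence zero. This contradicts the compactness of $\mathcal T_t(A_0)$.

Take $A=(1-\lambda)A_{t,R}+\lambda A_0$, with $\lambda>0$ small and then $R$ large. By the dichotomy above and Eq. (B.5), the norm of $\mathcal T_t(A)$ on $\mathfrak h_0$ is at most $1-\lambda/4$. At $t=c$, the same choice can be made to ensure $\|\mathcal T_c(A)\psi-\psi\|<\eta$.

Since $A$ is compact, composing it with the conditional expectation onto a sufficiently fine finite partition of $\mathbb R$ changes it arbitrarily little in norm. We obtain an operator $A^{(t)}$ with the same strict inequalities, with $A^{(t)}1=1$, and with range in a finite-dimensional space of step functions. At $t=0$ we take $A^{(0)}=A_0$, for which $\mathcal T_0(A_0)$ vanishes on $\mathfrak h_0$.

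### 4. Gluing

For each $t$, the condition $\|\mathcal T_t(A)|_{\mathfrak h_0}\|<1$ is convex in $A$, and it is open in $(t,A)$. A finite partition of unity on $[0,c]$ therefore gives a continuous path that satisfies it, lies in the affine hull of finitely many $A^{(t_j)}$, and has endpoints $A_0$ and $A^{(c)}$. A Bernstein polynomial $A(t)$ of high degree approximates this path, has the same endpoints, and still satisfies the condition.

Set $T_z=\mathcal T_z(A(z))$. It is a strict contraction on $\mathfrak h_0$ for $z$ in a convex neighborhood $\mathcal U$ of $[0,c]$, and it preserves constants and expectations. Properties 1, 2 and 4 follow.

It remains to check property 3. At $z=0$ the defect vanishes, and the symbol $A_0\mathcal G_0(h)$ has constant range. For all $z$, the range of $A(z)\mathcal G_z(h)$ lies in one finite-dimensional space of step functions.

In the definition of $F$, apart from the factor $e^{-\sqrt\delta s^2}$, the variable $s$ occurs only through $zs$. The coefficient of $z^m$ in $F(s)q$ is therefore $e^{-\sqrt\delta s^2}$ times a polynomial in $s$ of degree at most $m$. Under Eq. (B.4), the functions $s^le^{-\sqrt\delta s^2}$ with $l\le m$ give fixed real functions of $u$. They are bounded by Eq. (B.1), since $\delta$ is small. Together with a basis of the step functions, they form $\mathcal A_m$. ∎

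## Appendix C: Standard shrinkage priors

Let $w=\sqrt S\,g$, with $S$ independent of the standard normal variable $g$. Suppose that $S$ is self-decomposable, so that $S\overset d=c^2S+S_c$ with an independent $S_c\ge0$. Then $w\overset d=cw+\sqrt{S_c}\,g'$, and (A1) holds.

Products and quotients of independent gamma variables, each raised to a power of modulus at least one, have hyperbolically completely monotone densities. They are therefore self-decomposable [27, Chap. 5]. Up to scale, the priors of Sec. II have the following variances.

| Prior | Variance $S$ |
|---|---|
| Horseshoe | Ratio of two gamma variables of shape $1/2$ |
| Horseshoe+ | Product of two such ratios |
| Student | Reciprocal of a gamma variable |
| Laplace, normal-gamma | Gamma variable |
| Dirichlet–Laplace | Exponential variable times the square of a gamma variable |

For any Gaussian scale mixture, $\nu=\mu*\gamma_v$ is decreasing and log-convex as a function of $y^2$. Hence, for $y>0$,

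$$
0\le-(\log\nu)'(y)\le\frac2y\log\frac{\nu(0)}{\nu(y)} .
$$

Each prior in the table satisfies $\nu(y)\ge e^{-C(1+|y|)}$, which gives (A2).

Each also has a finite moment of some positive order, which bounds its entropy from above. Conditioning on $S$ bounds the entropy from below by $\frac12\mathbb E\log(2\pi eS)>-\infty$. This gives (A3).
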